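# Isomorphisms between Spaces of Relational Theories under Object Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Under object identity, clausal theories form two search spaces, ordered by $\theta_{OI}$-subsumption and by OI-implication. We ask how much of the syntax of a theory is recorded by its position in the order. We answer for finite languages without constants or function symbols whose predicates have positive arity and are not all unary. Every isomorphism between two subsumption spaces comes from a bijection of literals. Every isomorphism between two implication spaces comes from an invertible quantifier-free redefinition of the predicates. If clauses are limited to $n$ variables and $n$ is large, the same descriptions hold on the theories with at most $n-400\log_2 n$ variables per clause. We obtain the automorphism groups of the unbounded spaces. The case of one binary predicate proves Kunos's conjecture that the substructure ordering of finite directed graphs has exactly 768 automorphisms.

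## 1 Motivation

When induction is treated as refinement, the hypotheses are seen through their generality order. Covers, minimal generalizations, and the properness and completeness of an operator are all defined from this order alone [Nienhuys-Cheng and de Wolf, 1997]. Fanizzi *et al.* [2003] study refinement in two spaces of whole theories, based on the *object identity* assumption that different terms of a clause denote different objects [Esposito *et al.*, 2001].

It is natural to ask what is lost when only the order is kept. Which theories occupy indistinguishable positions in the space? Which changes of representation preserve every generality relationship? Both questions ask for the isomorphisms between spaces of theories. Some are evident, such as renaming predicates or permuting their arguments. Nothing in the definitions, however, obliges an isomorphism to treat different parts of a clause, or different clauses, according to a common rule.

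We show that there is always such a rule, for finite languages without constants or function symbols whose predicates have positive arity and are not all unary. Under $\theta_{OI}$-subsumption the rule replaces literals by literals. Under OI-implication it redefines the predicates by quantifier-free formulas with equality (Theorem 4.2). Learning systems usually bound the number $n$ of variables in a clause, and the bounded spaces can have further symmetries. For large $n$, these can depart from such a rule only on theories that need more than $n-400\log_2 n$ variables in some clause (Theorem 4.1).

The closest earlier work concerns orderings of finite structures, beginning with Ježek and McKenzie [2009]. The automorphism group has two elements for simple graphs ordered by induced subgraph [Wires, 2016], and also for digraphs ordered by subgraph [Kunos, 2015]. For digraphs ordered by induced subgraph, Kunos [2021] proved that the group is finite, exhibited 768 automorphisms, and conjectured that there are no others. Nedényi and Kunos [2022] verified by computer that the action on digraphs with at most three vertices is the predicted one, noting that twelve vertices would suffice for a proof. The conjecture is the case of our theorem for OI-implication and one binary predicate. Our proof covers all arities and uses neither computation nor these definability results.

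One would like to identify a clause from its generalizations, by induction on its size. This is a reconstruction problem, and reconstruction fails already for tournaments [Stockmeyer, 1977]. We identify a clause from its specializations instead. Large subgraphs of a random graph are pairwise non-isomorphic, a fact used for reconstruction by Müller [1976] and Bollobás [1990]. In the same spirit, logarithmically many random new variables make every variable of an arbitrary clause recognizable in the order. Comparing independent random extensions then produces the rule. Suitably biased extensions show that the rule applies to the original clause too.

Section 2 introduces the spaces and their translations. Section 3 extracts a translation from an arbitrary isomorphism. Section 4 proves that the two agree and computes the automorphism groups. Section 5 discusses what remains open.

## 2 Spaces of Theories and Their Translations

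Throughout, a *language* is a finite set of predicate symbols of positive arity, at least one of which has arity two or more. The only terms are variables. We fix languages $L$ and $L'$ and let $r$ be the largest arity in either. Logarithms are to base 2.

A *clause* is a finite set of literals, and a *theory* is a finite set of clauses. The number of variables of $C$ is $v(C)$. The *restriction* $C|Y$ consists of the literals of $C$ all of whose variables lie in $Y$. The clause $C-S$ consists of the literals with no variable in $S$, and $C-x$ abbreviates $C-\{x\}$.

### 2.1 The Two Generalization Models

The following definitions are those of [Fanizzi *et al.*, 2003], specialized to these languages. We use none of the results on OI-resolution or refinement operators.

**Definition 2.1** *A clause $C$ $\theta_{OI}$-subsumes $D$, written $C\sqsubseteq D$, iff $f(C)\subseteq D$ for some injective map $f$ on the variables of $C$. We call $f$ an* embedding. *For theories, $T\ge_{OI}T'$ iff every clause of $T'$ is $\theta_{OI}$-subsumed by a clause of $T$.*

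Two clauses embed in each other iff they are alphabetic variants, written $C\sim D$. In particular, $C\sqsubseteq D$ and $|C|=|D|$ imply $C\sim D$.

**Definition 2.2** *A structure with a non-empty domain, finite or infinite, is an* OI-model *of $C$ iff every injective assignment of the variables of $C$ makes some literal of $C$ true. We write $T\models_{OI}T'$ iff every OI-model of $T$ is an OI-model of $T'$.*

Identifying equivalent theories gives partially ordered sets $\mathrm{Sub}(L)$ and $\mathrm{Imp}(L)$. The theories with at most $n$ variables per clause give $\mathrm{Sub}_n(L)$ and $\mathrm{Imp}_n(L)$. We treat the *subsumption case* and the *implication case* together whenever possible.

**Definition 2.3** *A clause is* total *over a finite set $X$ of variables iff it consists of all the atoms with variables in $X$, each with exactly one sign.*

- *In the subsumption case, $K_L(X)$ is the set of all clauses with variables in $X$, and every clause is* basic.
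- *In the implication case, $K_L(X)$ is the set of total clauses over $X$, and the* basic *clauses are those that are total over a non-empty set.*

*The basic clauses up to variance, ordered by $\sqsubseteq$, form the poset $P(L)$. Those with at most $n$ variables form $P_n(L)$.*

The next fact is an instance of the usual representation of distributive lattices [Birkhoff, 1937].

**Proposition 2.1** *In either case, the isomorphisms between the spaces of theories over $L$ and $L'$ are exactly the maps obtained by writing a theory with basic clauses and applying an isomorphism $P(L)\to P(L')$ to each clause. The same holds for the bounded spaces and $P_n$, for $n\ge1$.*

*Proof:* Let $U(T)$ be the set of elements of $P(L)$, or of $P_n(L)$, that are subsumed by some clause of $T$. In the subsumption case, $T\ge_{OI}T'$ iff $U(T)\supseteq U(T')$.

In the implication case, a total clause $D$ over $X$ defines a structure on $X$ whose true atoms are those negated in $D$. This structure fails to be an OI-model of $C$ exactly when $C\sqsubseteq D$. Since $C\sqsubseteq D$ also gives $C\models_{OI}D$, we have $T\models_{OI}D$ iff $D\in U(T)$. Moreover, a non-empty clause is equivalent to the set of total clauses over its variables that contain it. The empty clause is equivalent to the set of total clauses over one variable. Hence $T\models_{OI}T'$ iff $U(T)\supseteq U(T')$.

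Thus each space is the family of finitely generated up-sets of its poset, with union as join. The principal up-sets are the join-irreducible elements, and every element is a finite join of them. So isomorphisms of the spaces restrict to the posets, and isomorphisms of the posets extend uniquely. ∎

In the implication case, the proof identifies $P(L)$ with the non-empty finite $L$-structures ordered by induced substructure.

### 2.2 Translations

**Definition 2.4** *A* local map *from $L$ to $L'$ is a family of maps $\varphi:K_L(X)\to K_{L'}(X)$, one for each finite $X$, that commutes with bijective renamings and with restrictions.*

- *In the implication case, a* translation *is a local map that is bijective for every $X$.*
- *In the subsumption case, a* translation *applies to each literal a fixed bijection between the literals of $L$ and those of $L'$. This bijection must preserve the set of variables of a literal and commute with renamings.*

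A local map satisfies
$$\varphi(C)=\bigcup_{S\subseteq X,\ |S|\le r}\varphi(C|S)\qquad(C\in K_L(X)).\tag{1}$$
So there are only finitely many local maps. Conversely, suppose a family commutes with renamings and restrictions but is given only for $|X|\le k$, where $k\ge r$. Then (1) extends it to a local map.

In the implication case, (1) says that the sign of an $L'$-atom is a function of the signs of the $L$-atoms on its variables. A translation is therefore the same as a pair of mutually inverse quantifier-free definitions, with equality, of each language in the other.

Every translation induces an isomorphism $P(L)\to P(L')$ that preserves $v$, and hence isomorphisms of the bounded and unbounded spaces. This is clear in the subsumption case. For total clauses it holds because $C\sqsubseteq D$ iff $C$ is a variant of a restriction of $D$.

**Example 2.1** *Let $L$ consist of one binary predicate $p$. In a total clause, change the sign of $p(x,y)$ whenever $p(x,x)$ is positive and $p(y,y)$ is negative. This is a translation for OI-implication. It is not induced by a bijection of literals, since the fate of $p(x,y)$ depends on other literals.*

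## 3 Recovering Clauses from the Order

### 3.1 Counting and Naming the Variables

**Proposition 3.1** *Let $\Phi:P_n(L)\to P_n(L')$ be an isomorphism, where $2r\le n\le\infty$ and $P_\infty=P$. For every $m<n-r$, we have $v(C)\le m$ iff $v(\Phi C)\le m$.*

*Proof:* In the implication case, a longest chain with top $C$ has $v(C)$ elements.

In the subsumption case, such a chain has $|C|+1$ elements, so $|C|$ is preserved. Call the variance class of a single literal a *pattern*. A pattern has one variable iff the clauses that use no other pattern form a chain. Indeed, with two or more variables, two disjoint copies of the literal and two copies sharing exactly one variable give incomparable clauses.

Fix a one-variable pattern $u$, and let $\#C$ be the number of literals of $C$ with this pattern. It can be read from the chain of clauses that use only $u$. Hence it equals the number of literals of $\Phi C$ with the one-variable pattern $\Phi u$.

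Call $D$ *marked* if each of its variables occurs in a $u$-literal. If $\#D=j<n-r$, we claim that $D$ is marked iff the following holds:

> For every $D'\sqsubseteq D$ with $\#D'=j$ there is, up to variance, exactly one $D''\sqsupseteq D'$ with $|D''|=|D'|+1$ and $\#D''=j+1$.

If $D$ is marked then so is $D'$, and the extra $u$-literal must be on a new variable. Otherwise let $D'$ consist of the $u$-literals of $D$ and one literal containing an unmarked variable. Since $v(D')\le j+r<n$, a $u$-literal can be added on that variable or on a new one, and the results are not variants. This proves the claim.

Finally, $v(C)\le m$ iff $C\sqsubseteq D$ for some marked $D$ with $\#D\le m$. This condition is carried by $\Phi$ to the same condition for $\Phi u$. ∎

From here to the end of Section 4.2, $\Phi:P_n(L)\to P_n(L')$ is an isomorphism **that preserves $v$**, and $n$ is finite and sufficiently large in terms of $L$ and $L'$.

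The clause $\Phi M$ is defined only up to variance. For some clauses, its variables can be matched canonically with those of $M$.

**Definition 3.1** *Let $j\in\{1,2\}$ and $j+2\le|X|\le n$. A clause $M\in K_L(X)$ is $j$-*legible *iff the clauses $M-S$, for the $j$-element subsets $S$ of $X$, are pairwise incomparable under $\sqsubseteq$.* Legible *means 2-legible.*

We record three facts.

**(a)** If $M$ is $j$-legible and $|S|=j$, every $z\in X\setminus S$ occurs in $M-S$. Otherwise $M-S\subseteq M-S'$, where $S'$ is $S$ with one element replaced by $z$. In particular, $v(M)=|X|$.

**(b)** Suppose $v(M)=|X|=m$. Every basic $D\sqsubseteq M$ with $v(D)\le m-j$ embeds in some $M-S$ with $|S|=j$. So $M$ is $j$-legible iff the set of these $D$ has $\binom mj$ maximal elements in $P_n(L)$. Consequently $\Phi$ preserves $j$-legibility. For $j$-legible $M$, it maps the classes of the clauses $M-S$ bijectively to the corresponding classes for $\Phi M$.

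**(c)** If $M$ is legible and $|S|=2$, then $M-S\sqsubseteq M-x$ iff $x\in S$. Indeed, an embedding misses some $z\ne x$, which forces $S=\{x,z\}$. It follows that $M$ is 1-legible: $M-x\sqsubseteq M-y$ with $x\neq y$ would give $M-\{x,z\}\sqsubseteq M-y$ for $z\notin\{x,y\}$. Each $M-x$ is 1-legible by definition.

Let $M\in K_L(X)$ be 1-legible. By (b), we can rename the variables of $\Phi M$ to obtain $M^\Phi\in K_{L'}(X)$ with
$$M^\Phi\sim\Phi M,\qquad M^\Phi-x\sim\Phi(M-x)\quad\text{for all }x\in X.\tag{2}$$
This clause is unique. A renaming $g$ between two candidates gives $M-x\sim M-g(x)$ for all $x$, so $g$ is the identity. Hence $M\mapsto M^\Phi$ commutes with renamings, and its inverse is the corresponding map for $\Phi^{-1}$.

**Proposition 3.2** *If $M$ is legible, then $(M-x)^\Phi=M^\Phi-x$ for each of its variables $x$.*

*Proof:* Let $S$ be a pair of variables. By (b), $\Phi(M-S)\sim M^\Phi-S'$ for some pair $S'$. By (c) and (2),
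$$y\in S\iff M-S\sqsubseteq M-y\iff M^\Phi-S'\sqsubseteq M^\Phi-y\iff y\in S'.$$
So $S'=S$. Therefore $M^\Phi-x$ satisfies the conditions (2) that define $(M-x)^\Phi$. ∎

### 3.2 Random Extensions of Clauses

Put $t=\lceil110\log n\rceil$ and $\delta=4n^{-2}$.

**Definition 3.2** *Let $A\in K_L(X)$ with $|X|\le n-t$, and let $R$ be a set of $t$ new variables. A* random extension *of $A$ by $R$ is a random clause $M\in K_L(X\cup R)$ with $M|X=A$, generated by a fixed rule of the following kind.*

- *In the subsumption case, each literal involving $R$ is either left out, or included according to a fair coin.*
- *In the implication case, each atom involving $R$ receives either a prescribed sign, or a sign chosen by a fair coin.*

*The coins are independent. For each pair $e\subseteq X\cup R$ that meets $R$, at least one coin must be tossed for a literal or atom whose set of variables is exactly $e$. The extension is* uniform *if everything involving $R$ is decided by coins.*

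Write $M_e$ for the set of literals of $M$ whose set of variables is exactly $e$.

**Proposition 3.3** *With probability at least $1-2n^{-3}$, a random extension $M$ has the following property. Let $f:Z\to X\cup R$ be injective, where $Z\subseteq X\cup R$ omits at most two variables. If $f(M_e)\subseteq M_{f(e)}$ for all pairs $e\subseteq Z$ such that $e$ and $f(e)$ both meet $R$, then $f$ is the identity on $Z$. This property implies that $M$ is legible.*

*Proof:* Suppose that $f$ satisfies the inclusions and is not the identity. The sets $I=Z\cap R$ and $J=f^{-1}(R)$ each have at least $t-2$ elements. If $f$ moves a variable of $I\cup J$, let $g$ be its restriction to $I\cup J$. Otherwise $I=J$, and we let $g$ be its restriction to $I$ together with one moved variable. In both cases:

1. $g$ moves some number $j\ge1$ of variables, and its domain is the union of these and a subset of $R$ that omits at most two variables.
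2. Each moved variable $x$ lies in at least $t-4$ pairs $e$ within the domain of $g$ such that $e$ and $g(e)$ are distinct and both meet $R$.

For the second property, take $e=\{x,y\}$ with $y\notin\{x,g(x)\}$. Choose $y\in J$ if $x\in I$, and $y\in I$ otherwise.

For each $j$, at most $n^{2j+2}$ injections have the first property. Fix one that has both. It provides at least $j(t-4)/2$ pairs $e$. Each couple $(e,g(e))$ shares a member with at most two other such couples. So we can select at least $j(t-4)/6$ couples, no two of which share a member. The corresponding events $g(M_e)\subseteq M_{g(e)}$ are independent.

Each event has probability at most $3/4$. In the implication case, a fair coin must agree with a sign independent of it. In the subsumption case, a certain literal is present with probability $1/2$, and independently its image is absent with probability at least $1/2$.

Since $(3/4)^{(t-4)/6}\le n^{-7}$, the probability that some $f$ exists is at most
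$$\sum_{j\ge1}n^{2j+2}\,n^{-7j}\le2n^{-3}.$$
Finally, for pairs $S$ and $S'$, an embedding of $M-S$ in $M-S'$ extends to a bijection between the complements of $S$ and $S'$. This bijection satisfies the inclusions, so $S=S'$. ∎

**Proposition 3.4** *There is a local map $\varphi$ from $L$ to $L'$ with the following property. If $A\in K_L(X)$, $|X|\le n-3t$, and $M$ is any random extension of $A$, then with probability at least $1-2\delta$ the clause $M$ is legible and $M^\Phi=\varphi(M)$.*

*Proof:* Let $N\in K_L(Y)$ be a random extension of some clause by $R$, and let $R\subseteq Y_0\subseteq Y$. Delete the variables of $Y\setminus Y_0$ one at a time. We meet at most $n$ clauses, each a random extension by $R$. By Propositions 3.3 and 3.2, with probability at least $1-\delta/2$ they are all legible and
$$(N|Y_0)^\Phi=N^\Phi|Y_0.\tag{3}$$

*(definition)* Let $A\in K_L(X)$ with $|X|\le n-2t$. For a random extension $M$ of $A$, put $V(M)=M^\Phi|X$ if $M$ is legible, and leave $V(M)$ undefined otherwise.

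Take any two rules for extending $A$, possibly the same. Run them independently on disjoint sets $R_1$ and $R_2$, obtaining $M_1$ and $M_2$. Decide by coins everything that involves both $R_1$ and $R_2$. This gives a clause $N$ over $X\cup R_1\cup R_2$. Conditionally on $M_2$, it is a random extension of $M_2$ by $R_1$, and symmetrically. Applying (3) with $Y_0=X\cup R_1$ and with $Y_0=X\cup R_2$, we find that with probability at least $1-\delta$,
$$V(M_1)=N^\Phi|X=V(M_2).$$

Now $V(M_1)$ and $V(M_2)$ are independent. So the probability that they agree is at most the largest probability of a single value, for either of them. Each therefore takes some value with probability at least $1-\delta$. The two values coincide, because $(1-\delta)^2>\delta$. This value does not depend on the rule, and we call it $\varphi(A)$.

*(locality)* The construction commutes with renamings. If $X_0\subseteq X$, then $M|(X_0\cup R)$ is a random extension of $A|X_0$. With probability at least $1-3\delta>0$, (3) gives
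$$\varphi(A|X_0)=\bigl(M|(X_0\cup R)\bigr)^\Phi|X_0=M^\Phi|X_0=\varphi(A)|X_0.$$
The two ends are not random, so they are equal. Since $n-2t\ge r$, the family extends by (1) to a local map.

*(agreement)* Let $|X|\le n-3t$, and let $M$ be a random extension of $A$ by $R$. Let $N$ be a uniform extension of $M$ by a further set $R'$. By the definition of $\varphi$, we have $N^\Phi|(X\cup R)=\varphi(M)$ with probability at least $1-\delta$. Conditionally on $N|(X\cup R')$, the clause $N$ is also a random extension by $R$. So by (3), with probability at least $1-\delta/2$, the clause $M$ is legible and $M^\Phi=N^\Phi|(X\cup R)$. ∎

**Proposition 3.5** *The local map $\varphi$ is a translation.*

*Proof:* Let $\psi$ be the local map obtained in the same way from $\Phi^{-1}$.

*(bijectivity)* A uniform extension of the empty clause, with $X=\emptyset$, is a uniformly distributed element of $K_L(R)$. So all but a fraction $2\delta$ of the clauses $M\in K_L(R)$ are legible with $M^\Phi=\varphi(M)$. Likewise, $\psi$ inverts $M\mapsto M^\Phi$ on all but a fraction $2\delta$ of the legible clauses of $K_{L'}(R)$. Since $M\mapsto M^\Phi$ is a bijection between the two sets of legible clauses, $\psi\varphi(M)=M$ for all but a fraction $4\delta$ of $K_L(R)$.

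If $\psi\varphi$ is not the identity, then by (1) it changes some $A\in K_L(S)$ with $|S|\le r$. We may take $S\subseteq R$. It then changes every $M$ with $M|S=A$. These form a fraction $1/|K_L(S)|$ of $K_L(R)$, which exceeds $4\delta$ for large $n$. Hence $\psi\varphi$ is the identity, and by symmetry so is $\varphi\psi$. This settles the implication case.

*(literals)* In the subsumption case, let $A\subseteq B$ belong to $K_L(X)$, with $|X|\le r$. Let $M$ be a uniform extension of $A$. Then $N=M\cup B$ is a uniform extension of $B$, and $N_e=M_e$ for every pair $e$ meeting $R$. By Propositions 3.3 and 3.4, there is an outcome such that:

- $M$ and $N$ are legible, $M^\Phi=\varphi(M)$ and $N^\Phi=\varphi(N)$;
- $M-x\sqsubseteq N-y$ only when $x=y$.

Since $M\sqsubseteq N$, some permutation $g$ of $X\cup R$ embeds $M^\Phi$ in $N^\Phi$. It embeds $M^\Phi-x$ in $N^\Phi-g(x)$, so (2) gives $M-x\sqsubseteq N-g(x)$. Thus $g$ is the identity and $\varphi(M)\subseteq\varphi(N)$. Restricting to $X$ gives $\varphi(A)\subseteq\varphi(B)$.

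By (1), $\varphi$ preserves inclusion for every $X$, and so does $\psi$. Hence $\varphi:K_L(X)\to K_{L'}(X)$ is an isomorphism of Boolean lattices and is induced by a bijection of literals. For a literal $\ell$, we have $\varphi(\{\ell\})|Y=\varphi(\{\ell\}|Y)$. This shows that the image of $\ell$ has the same variables as $\ell$ and does not depend on $X$. ∎

## 4 Isomorphisms between Spaces of Theories

Put $k=n-3t$ and $\Psi=\varphi^{-1}\Phi$. This is an automorphism of $P_n(L)$ that preserves $v$. Call a clause $M$ *fixed* if $\Psi M\sim M$. Proposition 3.4 gives:

**(F)** *Every random extension of a basic clause with at most $k$ variables has a fixed outcome.*

If $C\sqsubseteq M$ and $M$ is fixed, then $\Psi C\sqsubseteq M$. Also, $\Psi^{-1}$ has the same fixed clauses as $\Psi$, so every consequence of (F) applies to both.

Choose a predicate $p\in L$ of arity at least two, and write $E(x,y)$ for the atom $p(x,y,\dots,y)$.

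### 4.1 Isomorphisms for $\theta_{OI}$-subsumption

**Proposition 4.1** *In the subsumption case, every clause with at most $k-\lceil\log n\rceil-2$ variables is fixed.*

*Proof:* Recall that $\Psi$ preserves the number of literals. We enlarge the class of fixed clauses in four steps.

*Step 1. If $v(B)\le k$ and every variable of $B$ occurs in a positive literal, then $B$ is fixed. The same holds for negative literals.*

Let $A=\Psi^{-1}B$. Extend $A$ by tossing coins for the negative literals involving $R$ and leaving out the positive ones. For a fixed outcome $M$, we have $B\sqsubseteq M$. No variable of $R$ occurs in a positive literal of $M$, so the embedding avoids $R$. Hence $B\sqsubseteq A$, and $B\sim A$. The negative version is symmetric.

*Step 2. Let $C^\circ$ be $C$ without its positive literals of the form $E(x,x)$. If $v(C)\le k$, then $(\Psi C)^\circ\sim C^\circ$.*

Adding $E(x,x)$ to $C$ for each of its variables gives a fixed clause, by Step 1. Since $\Psi C$ embeds in that clause, $(\Psi C)^\circ\sqsubseteq C^\circ$. The same argument for $\Psi^{-1}$ gives the converse.

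*Step 3. If $v(A)\le k-\lceil\log n\rceil-2$, there is a clause $W$ of negative literals, on new variables, such that $A\cup W$ is fixed.*

The *negative graph* of a clause has the variables as vertices, and an arc $(x,y)$ for each literal $\neg E(x,y)$ with $x\ne y$. There are at least $n$ non-isomorphic orientations of a path with $\lceil\log n\rceil+1$ edges. Choose one that is not isomorphic to any weak component of the negative graph of $A$. Let $W$ consist of the literals $\neg E(x,y)$ for its arcs, on new variables.

Put $C=A\cup W$ and $D=\Psi C$. Choose a variable $w$ of $W$, and let
$$C^+=C\cup\{E(w,x)\mid x\text{ is a variable of }C,\ x\ne w\}.$$
By Step 1, $C^+$ is fixed, so there is an embedding $g$ of $D$ in $C^+$.

By Step 2, $D^\circ\sim C^\circ$. The negative graphs of $D$ and $C^+$ thus have the same numbers of vertices and arcs, so $g$ is an isomorphism between them. Therefore $g^{-1}(w)$ lies in the unique component of the negative graph of $D$ that is isomorphic to the chosen path. Again because $D^\circ\sim C^\circ$, no variable of this component occurs in a positive literal $E(x,y)$ of $D$ with $x\ne y$. So $g(D)$ contains none of the added literals. Hence $D\sqsubseteq C$, and $D\sim C$.

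*Step 4. Every $A$ as in Step 3 is fixed.*

Split a clause into *connected parts* by linking literals that share a variable. Let $A^{\rm pos}$ be the union of the connected parts of $A$ that contain a positive literal. By Step 3, $\Psi A\sqsubseteq A\cup W$. An embedding sends each connected part into a connected part, and $W$ has no positive literal. Thus $(\Psi A)^{\rm pos}\sqsubseteq A^{\rm pos}$. Using $\Psi^{-1}$ as well, we get $(\Psi A)^{\rm pos}\sim A^{\rm pos}$.

Exchanging the signs in Steps 2 and 3 gives the same conclusion for the connected parts that contain a negative literal. So each connected clause occurs, up to variance, equally often as a part of $A$ and of $\Psi A$. Hence $\Psi A\sim A$. ∎

### 4.2 Isomorphisms for OI-implication

**Proposition 4.2** *In the implication case, every basic clause with at most $k$ variables is fixed.*

*Proof:* Let $A$ be total over $X$, with $1\le|X|\le k$, and let $B=\Psi A$. Order $X\cup R$ linearly, with $X$ first. Consider two rules:

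1. For all $x\in R$ and $y\le x$, make $E(y,x)$ positive.
2. For all $x\in R$ and $y\le x$, make $E(x,y)$ negative.

In both, every other atom involving $R$ is decided by a coin. For each pair $\{x,y\}$ meeting $R$, one of $E(x,y)$ and $E(y,x)$ is left to a coin, so both rules define random extensions. By (F) they have fixed outcomes $M_1$ and $M_2$, and $B$ embeds in both.

If either embedding avoids $R$, then $B\sqsubseteq A$. Since $v(B)=v(A)$, this gives $B\sim A$.

Otherwise, let $b_i$ be the variable of $B$ whose image in $M_i$ comes last in the order. This image lies in $R$. As the clauses are total, $B$ contains $E(y,b_1)$ and $\neg E(b_2,y)$ for every variable $y$ of $B$. Then $E(b_2,b_1)$ occurs in $B$ with both signs, which is impossible. ∎

### 4.3 The Classification

We now drop the assumption that $\Phi$ preserves $v$. Languages are as defined in Section 2.

**Theorem 4.1** *For all languages $L$ and $L'$ there is $n_0$ such that the following holds for $n\ge n_0$. Every isomorphism $\mathrm{Sub}_n(L)\to\mathrm{Sub}_n(L')$, and every isomorphism $\mathrm{Imp}_n(L)\to\mathrm{Imp}_n(L')$, agrees with some translation on all theories with at most $n-400\log n$ variables per clause.*

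*Proof:* By Propositions 2.1 and 3.1, the isomorphism gives an isomorphism $P_m(L)\to P_m(L')$ that preserves $v$, where $m=n-r-1$. By Propositions 3.5, 4.1 and 4.2, it agrees with a translation on the basic clauses with at most
$$m-3\lceil110\log m\rceil-\lceil\log m\rceil-2$$
variables. For large $n$, this number is at least $n-400\log n$. The theories in the statement are joins of such clauses, and both maps preserve joins. ∎

**Theorem 4.2** *For all languages $L$ and $L'$, every isomorphism $\mathrm{Sub}(L)\to\mathrm{Sub}(L')$, and every isomorphism $\mathrm{Imp}(L)\to\mathrm{Imp}(L')$, is induced by exactly one translation.*

*Proof:* By Proposition 3.1, the corresponding isomorphism $\Phi:P(L)\to P(L')$ preserves $v$. So it restricts to every bounded space. There are finitely many translations, so one of them serves in Theorem 4.1 for infinitely many $n$. That translation induces $\Phi$.

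If a translation $\varphi$ induces $\Phi$, then $\varphi(M)$ satisfies (2) for every legible $M$, and so equals $M^\Phi$. By Proposition 3.3, every element of every $K_L(X)$ is a restriction of a legible clause. Hence $\Phi$ determines $\varphi$. ∎

A translation forces $|K_L(X)|=|K_{L'}(X)|$ for all $X$, so the polynomials $\sum_p |X|^{\operatorname{arity}(p)}$ agree for the two languages. Thus two unbounded spaces of the same kind are isomorphic iff their languages have equally many predicates of each arity.

Some loss of variables in Theorem 4.1 is unavoidable.

**Example 4.1** *For infinitely many $n$ there are two non-isomorphic tournaments on $n$ vertices with the same vertex-deleted subtournaments, up to isomorphism [Stockmeyer, 1977]. For one binary predicate, they give two maximal elements of $P_n(L)$, in the implication case, with the same elements strictly below them. Exchanging these two defines a non-trivial automorphism of $\mathrm{Imp}_n(L)$ that is the identity on $\mathrm{Imp}_{n-1}(L)$. For large $n$, the uniqueness argument above shows that only the identity translation acts trivially on $\mathrm{Imp}_{n-1}(L)$. So this automorphism is not induced by a translation.*

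It remains to list the translations from $L$ to itself. Let $X_d=\{x_1,\dots,x_d\}$. The symmetric group $S_d$ acts freely on the atoms whose set of variables is exactly $X_d$. Let $a_d$ be the number of orbits, and let $F_d$ be the set of assignments of signs to these atoms.

A *boundary* is an assignment of signs to the remaining atoms over $X_d$. Let $\mathcal B_d$ contain one boundary from each $S_d$-orbit. For a boundary $b$, let $c(b)$ be the number of permutations of $F_d$ that commute with the stabilizer of $b$ in $S_d$.

**Theorem 4.3** *If the language $L$ has largest arity $r$, then*
$$\operatorname{Aut}\mathrm{Sub}(L)\cong\prod_{d=1}^{r}S_d\wr S_{2a_d},\qquad|\operatorname{Aut}\mathrm{Imp}(L)|=\prod_{d=1}^{r}\ \prod_{b\in\mathcal B_d}c(b).$$

*Proof:* By Theorem 4.2, the automorphism groups are the groups of translations.

In the subsumption case, a translation consists, for each $d$, of a permutation of the literals with variable set $X_d$ that commutes with $S_d$. These literals form $2a_d$ free orbits, which gives the wreath product.

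In the implication case, build a translation by induction on the number of variables. A total clause over $X_d$ is a boundary together with an element of $F_d$. The maps already chosen on smaller sets induce a permutation $\pi$ of the boundaries that commutes with $S_d$. In particular, $b$ and $\pi(b)$ have the same stabilizer.

An extension to $X_d$ must send the clauses with boundary $b$ bijectively to those with boundary $\pi(b)$. It therefore amounts to choosing, for each $b\in\mathcal B_d$, a permutation of $F_d$ that commutes with this stabilizer. Renaming determines the rest of the orbit. For $d>r$ the set $F_d$ has one element, and the extension is unique. ∎

**Corollary 4.1** (conjectured in [Kunos, 2021]) *The poset of non-empty finite digraphs, with loops allowed, ordered by induced subgraph, has exactly 768 automorphisms. They form the group $(\mathbb Z_2^4\times S_4)\rtimes\mathbb Z_2$ exhibited by Kunos.*

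*Proof:* This poset is $P(L)$ in the implication case, for one binary predicate. The factor for $d=1$ is 2.

For $d=2$, the set $F_2$ has four elements. Exchanging $x_1$ and $x_2$ fixes two of them and swaps the other two. There are three orbits of boundaries. In two of them the loops have equal signs, the stabilizer is $S_2$, and $c(b)=4$. In the third the stabilizer is trivial and $c(b)=24$.

The order is thus $2\cdot4\cdot4\cdot24=768$. The subgroup exhibited by Kunos has this order [Nedényi and Kunos, 2022, Proposition 2.2], so it is the whole group. ∎

For the same language, $\operatorname{Aut}\mathrm{Sub}(L)\cong S_2\times(S_2\wr S_2)$ has 16 elements.

## 5 Conclusions

For the languages considered, the generality order under object identity determines a theory up to equivalence and a finite, explicit group of translations. The two generalization models differ in what a translation may do. Under $\theta_{OI}$-subsumption it acts on each literal separately. Under OI-implication, the treatment of an atom may depend on all the atoms over its variables.

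For bounded spaces, we do not know whether the logarithmic loss in Theorem 4.1 can be replaced by a constant. Example 4.1 shows only that it cannot be zero for OI-implication. Languages with constants or function symbols, and spaces restricted to Horn theories, are not covered by our results. For Horn theories under OI-implication, the first obstacle is Proposition 2.1, since total clauses are in general not Horn.

## References

[Birkhoff, 1937] G. Birkhoff. Rings of sets. *Duke Mathematical Journal*, 3(3):443–454, 1937.

[Bollobás, 1990] B. Bollobás. Almost every graph has reconstruction number three. *Journal of Graph Theory*, 14(1):1–4, 1990.

[Esposito *et al.*, 2001] F. Esposito, N. Fanizzi, S. Ferilli, and G. Semeraro. A generalization model based on OI-implication for ideal theory refinement. *Fundamenta Informaticae*, 47:15–33, 2001.

[Fanizzi *et al.*, 2003] N. Fanizzi, S. Ferilli, N. Di Mauro, and T.M.A. Basile. Spaces of theories with ideal refinement operators. In *Proceedings of the 18th International Joint Conference on Artificial Intelligence*, 2003.

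[Ježek and McKenzie, 2009] J. Ježek and R. McKenzie. Definability in substructure orderings, I: Finite semilattices. *Algebra Universalis*, 61(1):59–75, 2009.

[Kunos, 2015] Á. Kunos. Definability in the embeddability ordering of finite directed graphs. *Order*, 32(1):117–133, 2015.

[Kunos, 2021] Á. Kunos. Definability in the substructure ordering of finite directed graphs. *Order*, 38(3):401–420, 2021.

[Müller, 1976] V. Müller. Probabilistic reconstruction from subgraphs. *Commentationes Mathematicae Universitatis Carolinae*, 17(4):709–719, 1976.

[Nedényi and Kunos, 2022] F.K. Nedényi and Á. Kunos. On the automorphism group of the substructure ordering of finite directed graphs. arXiv:2209.05820, 2022.

[Nienhuys-Cheng and de Wolf, 1997] S.-H. Nienhuys-Cheng and R. de Wolf. *Foundations of Inductive Logic Programming*, volume 1228 of *LNAI*. Springer, 1997.

[Stockmeyer, 1977] P.K. Stockmeyer. The falsity of the reconstruction conjecture for tournaments. *Journal of Graph Theory*, 1(1):19–25, 1977.

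[Wires, 2016] A. Wires. Definability in the substructure ordering of simple graphs. *Annals of Combinatorics*, 20(1):139–176, 2016.
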